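# How close can an automatically chosen regression bandwidth come to its optimum? The exact constant for an unknown error distribution

Claude

*Autonomous unpublished manuscript*

Key words and phrases: kernel regression, bandwidth selection, Fisher information, adaptive estimation, local asymptotic minimax.

## ABSTRACT

Bandwidth choice is studied for kernel regression with an equally spaced design, a twice continuously differentiable curve, and independent errors whose common distribution is unknown and has four moments. The target is the bandwidth minimizing the average square error. An automatic selector is given for which the limit theorem of Härdle, Hall and Marron holds with a constant determined by the Fisher information of the errors. This constant is strictly smaller than theirs for every nonnormal error distribution. When the second derivative has Hölder exponent above 1/4, a second selector improves in the same way on the normal theory bound of Hall and Johnstone. The two constants are exactly locally asymptotically minimax, for Hölder exponents below and above 1/4 respectively. In the unweighted circular model with infinite Fisher information, the relative error is of smaller order than the usual $n^{-1/10}$.

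## 1. Introduction

Suppose that a smooth curve $m$ is to be estimated from

$$Y_i=m(x_i)+\epsilon_i,\qquad i=1,\ldots,n,$$

where the errors are independent, with mean zero and a common unknown distribution $F$. The accuracy of a kernel estimator depends on its bandwidth. The best bandwidth for a given data set, $\hat h_0$, minimizes the average square error. It depends on $m$, so an automatic selector can only approximate it.

Härdle, Hall and Marron (1988), referred to below as HHM, measured the quality of this approximation for cross-validation, generalized cross-validation, and related selectors such as those of Rice (1984). The relative error is of order $n^{-1/10}$ and is asymptotically normal. The excess average square error is of order $n^{-1}$ and has a scaled chi-square limit. The constants are the same for all of these selectors. Girard (1998) made a similar analysis of randomized generalized cross-validation. Benhenni, Girard and Louhichi (2022) obtained the HHM normal limit for a class of martingale difference errors.

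Hall and Marron (1987) showed, for density estimation, that the rate $n^{-1/10}$ cannot be improved in a minimax sense. The work closest to the present paper is Hall and Johnstone (1992). For smoother curves they reduced the estimation of $\hat h_0$ to that of a quadratic functional of the curve. This gave a smaller constant than that of cross-validation, and in regression their constant is the information bound for normal errors. It is the smallest published constant known to us. The root-$n$ results of Härdle, Hall and Marron (1992) and Fan and Marron (1992) concern a different, nonrandom target.

How small can the constant be made when $F$ is unknown and need not be normal? This paper answers the question for an equally spaced design and errors with four moments. The answer involves the Fisher information of $F$, and it is attained by selectors which use no knowledge of $F$. One selector needs only two continuous derivatives of $m$, and improves on the HHM constant whenever $F$ is not normal. The other needs $m''$ to have Hölder exponent above 1/4, and improves on the Hall–Johnstone constant whenever $F$ is not normal. Matching local minimax lower bounds are proved. The errors need not be symmetric or have a density.

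The selectors and the theorems are given in Section 2 and discussed in Section 3. Section 4 evaluates the constants in examples, and Section 5 draws conclusions. All proofs are collected in the appendix.

## 2. Behavior of efficient data-driven bandwidths

Let $x_i=i/n$. As in HHM, the estimator is that of Priestley and Chao (1972), and the loss is the weighted average square error:

$$\hat m_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-x_i}h\Big)Y_i,\qquad d_A(h)=n^{-1}\sum_{i=1}^n[\hat m_h(x_i)-m(x_i)]^2w(x_i).$$

Fix $\delta\in(0,1/5)$, and let $\hat h_0$ minimize $d_A$ over $H_n=[n^{-1+\delta},n^{-\delta}]$. The assumptions are:

(i) $F$ has mean zero, variance $\sigma^2>0$, and a finite fourth moment.

(ii) $K$ is a symmetric, compactly supported, continuously differentiable probability density, and $K'$ is the indefinite integral of a function of bounded variation.

(iii) $w$ is nonnegative and of bounded variation. Either $w$ vanishes outside a compact subinterval of $(0,1)$, or the model is circular. In the circular model $m$, $m'$ and $m''$ agree at 0 and 1, and $x-x_i$ is reduced modulo one.

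(iv) $m''$ is continuous on $[0,1]$, and $\int (m'')^2w>0$.

Put $\mu=\int u^2K$, $M(u)=-[uK(u)]'$, $q=m''w$, $\bar q=\int_0^1q$, and

$$C_0=\Big(\frac{\sigma^2\int w\int K^2}{\mu^2\int(m'')^2w}\Big)^{1/5},\qquad \kappa=\frac{5\sigma^2}{C_0}\int w\int K^2 .$$

For $\lambda\in\{0,1\}$ and $v\ge0$, define

$$V_\lambda(v)=C_0^4\mu^2\Big[v\int_0^1(q-\bar q)^2+\sigma^2\bar q^{\,2}\Big]+\frac{2\lambda v^2}{C_0}\int w^2\int M^2. \tag{2.1}$$

Say that a selector $\bar h$ *has constant $V$* if, in distribution,

$$n^{3/10}(\bar h-\hat h_0)\to N\Big(0,\frac{4C_0^2V}{\kappa^2}\Big),\qquad n[d_A(\bar h)-d_A(\hat h_0)]\to\frac{2V}\kappa\,\chi^2_1. \tag{2.2}$$

In this notation, Theorem 1 of HHM says that the classical selectors have constant $V_1(\sigma^2)$ (see Remark 3.4). The Hall–Johnstone bound corresponds to $V_0(\sigma^2)$.

The Fisher information of $F$ is

$$J=J(F)=\sup_\psi\,[\,2E\psi'(\epsilon_1)-\operatorname{var}\psi(\epsilon_1)\,], \tag{2.3}$$

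where $\psi$ ranges over bounded functions with a bounded continuous derivative. Centering and a smooth cutoff show that $J$ is also the supremum of $2E\psi'-E\psi^2$ over compactly supported $\psi$. By Theorem 3 of Huber (1964), $J$ is finite exactly when $F$ has an absolutely continuous density $f$ with $\int (f')^2/f<\infty$, and it then equals that integral. With the convention $1/\infty=0$, the Cauchy–Schwarz inequality gives $1/J\le\sigma^2$, with equality only for normal $F$.

Some matrix notation is needed to define the selectors. Functions are identified with their vectors of values at the $x_i$. Let $W=\operatorname{diag}(w(x_i))$, $\langle a,b\rangle=n^{-1}\sum a_ib_i$ and $\langle a,b\rangle_w=\langle a,Wb\rangle$, with associated norms $\|\cdot\|$ and $\|\cdot\|_w$. Let $S_h$ have entries $(nh)^{-1}K((x_i-x_j)/h)$, with differences reduced modulo one. In both cases of (iii), $d_A(h)=\|S_hY-m\|_w^2$ on $H_n$ for large $n$.

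*Step 1: a pilot bandwidth.* Divide the indices into $\lfloor n^{1/3}\rfloor$ consecutive blocks whose sizes differ by at most one. Let $\Pi$ replace each coordinate by its block mean, and let $\Pi_0$ replace it by the overall mean. Put $e=Y-\Pi Y$. Let $\hat h$ minimize over $H_n$ the classical risk estimate

$$R(h)=\|Y-S_hY\|_w^2+2\|e\|^2\,n^{-1}\operatorname{tr}(S_hW).$$

*Step 2: pseudo-observations.* Let $\phi_1,\phi_2,\ldots$ be a fixed enumeration of the functions $(1+a)^{-2}\cos ax$ and $(1+a)^{-2}\sin ax$, for rational $a>0$. Put $k=\lceil\log n\rceil$ and $\phi=(\phi_1,\ldots,\phi_k)^\top$. Let $\hat p$ be the sample mean of the $\phi'(e_i)$. Let $\hat\Sigma$ be the sample covariance matrix of the $\phi(e_i)$, plus $k^{-1}$ times the identity. Set

$$\hat\gamma=\frac{\hat\Sigma^{-1}\hat p}{\hat p^\top\hat\Sigma^{-1}\hat p},\qquad \hat\eta=(I-\Pi_0)\big(\hat\gamma^\top\phi(e_i)\big)_{i\le n},$$

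with $\hat\gamma=0$ if $\hat p=0$, and

$$Z=Y+\Pi\hat\eta,\qquad \hat c=\langle e,\hat\eta\rangle,\qquad \hat v=\|\hat\eta\|^2 .$$

*Step 3: the criterion.* Put $g=n^{-1/5}\log n$, $U=(I-S_g)^3$ and $T=I-U$. For a symmetric matrix $A$, estimate $\langle AY,m\rangle_w$ by

$$\Phi_\lambda(A)=\langle AY,TZ\rangle_w-\frac{\hat c}{n}\operatorname{tr}(AWT)+\lambda\Big[\langle AZ,UZ\rangle_w-\frac{\hat v}{n}\operatorname{tr}(AWU)\Big].$$

Let $\tilde h_\lambda$ minimize

$$G_\lambda(h)=\|S_hY\|_w^2-2\Phi_\lambda(S_h)$$

over $[\hat h/2,2\hat h]\cap H_n$.

**Theorem 1:** *Assume (i)–(iv). Then (2.2) holds for $\tilde h_1$ with $V=V_1(1/J)$. If in addition $m''$ is Hölder continuous with an exponent greater than $1/4$, then (2.2) holds for $\tilde h_0$ with $V=V_0(1/J)$.*

To show that these constants cannot be lowered, let $\|\cdot\|_{2+\alpha}$ be the usual $C^{2+\alpha}$ norm, which for $\alpha=0$ is the $C^2$ norm. Let $\mathcal N_r$ be the set of pairs $(m^*,F^*)$ which satisfy the assumptions, have $\|m^*-m\|_{2+\alpha}\le r$, and have $F^*$ within $r$ of $F$ in the Wasserstein metric of order four. For a selector $\bar h$ with values in $H_n$, put

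$$\mathcal R_n(\bar h;r,B)=\sup_{(m^*,F^*)\in\mathcal N_r}E\min\{B,\ n[d_A(\bar h)-d_A(\hat h_0)]\}.$$

Here the data, $d_A$ and $\hat h_0$ all refer to $(m^*,F^*)$.

**Theorem 2:** *Assume (i)–(iv), and let $m\in C^{2+\alpha}$ with $\alpha\in[0,1]$, $\alpha\neq1/4$. Take $\lambda=1$ if $\alpha<1/4$, and $\lambda=0$ if $\alpha>1/4$. Then*

$$\lim_{B\to\infty}\lim_{r\to0}\liminf_{n\to\infty}\inf_{\bar h}\mathcal R_n(\bar h;r,B)=\lim_{B\to\infty}\lim_{r\to0}\limsup_{n\to\infty}\mathcal R_n(\tilde h_\lambda;r,B)=\frac{2V_\lambda(1/J)}\kappa .$$

*If $n[d_A(\bar h)-d_A(\hat h_0)]$ is replaced by $n^{3/5}(\bar h-\hat h_0)^2$, the same holds with the value $4C_0^2V_\lambda(1/J)/\kappa^2$.*

## 3. Discussion and Remarks

**Remark 3.1:** The function $q$ cannot be almost everywhere constant. The constant would have to be zero, either because $w$ vanishes near the endpoints or because $\int m''=0$ in the circular model, and this contradicts (iv). Hence

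$$V_\lambda(1/J)<V_\lambda(\sigma^2),\qquad\lambda=0,1,$$

for every nonnormal $F$. Among the cases covered by Theorem 2, the HHM constant equals the minimax constant exactly when $F$ is normal and $\alpha<1/4$.

**Remark 3.2:** Remark 3.7 of HHM conjectures that the relative rate $n^{-1/10}$ is minimax. Theorem 2 confirms this locally whenever $J<\infty$ or $\bar q\ne0$. In the remaining case the rate can be beaten, since Theorem 1 gives

$$\tilde h_1/\hat h_0-1=o_p(n^{-1/10}),\qquad d_A(\tilde h_1)-d_A(\hat h_0)=o_p(n^{-1}).$$

This happens, for example, in the circular model with $w\equiv1$ when the errors are uniform, centered exponential, or discrete.

**Remark 3.3:** An informal explanation of (2.1) is as follows. The only unknown part of $d_A(h)$ which depends on $h$ is $\langle S_hY,m\rangle_w$. Classical selectors estimate it by substituting $Y$ for $m$. Local averages of $Z$ behave like efficient location estimates, so $Z$ acts like data with noise variance $1/J$. The exception is the overall level of $m$, which is identified only through $E\epsilon_i=0$. This exception produces the term $\sigma^2\bar q^{\,2}$.

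**Remark 3.4:** Four moments are used here, whereas HHM assume all moments. The kernel conditions are not nested: HHM take $K''$ to be Hölder continuous, while (ii) allows it to jump, as it does for the biweight kernel. The upper end of $H_n$ is taken to tend to zero, because the usual bias expansion requires this.

In the 1985 manuscript of HHM, the first term of $\sigma_4^2$ has coefficient 4, where (2.1) gives 8. The latter agrees with Theorem 3.1 of Benhenni, Girard and Louhichi (2022).

**Remark 3.5:** Several ingredients are borrowed.

(a) The comparison of minimizers through derivatives of the criteria follows HHM.

(b) Estimating $\hat h_0$ by efficient estimation of a functional of the curve is the idea of Hall and Johnstone (1992).

(c) Adaptation to an unknown score goes back to Beran (1974), Stone (1975) and Bickel (1982). Estimating the score by a penalized form of (2.3) is due to Cox (1985); see also Feng, Kao, Xu and Samworth (2024).

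(d) Pseudo-observations occur in robust smoothing (Cox 1983). Cross-validation with a nonquadratic loss was studied, for robustness, by Leung (2005).

(e) The threshold 1/4 and the use of bumps with random signs come from the theory of quadratic functionals (Bickel and Ritov 1988).

**Remark 3.6:** The theorems concern the tuning of the given linear estimator $\hat m_h$. They do not compare it with nonlinear estimators, which can be preferable for nonnormal errors. The minimax constant at $\alpha=1/4$, and the best rate when $V_\lambda(1/J)=0$, are not determined here.

## 4. Examples

In the circular model with $w\equiv1$, the mean of the limiting excess loss in (2.2) does not depend on $m$:

$$\frac{2V_\lambda(v)}\kappa=\frac25\Big[v+\frac{2\lambda v^2}{\sigma^2}\,\frac{\int M^2}{\int K^2}\Big].$$

In particular, under the Hölder condition of Theorem 1,

$$n[d_A(\tilde h_0)-d_A(\hat h_0)]\to\frac2{5J}\,\chi_1^2,$$

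which does not depend on the kernel either.

For the biweight kernel, used in the simulations of HHM, $\int M^2=\int K^2$. Table 1 gives the resulting values. They are evaluations of the limit formula, and no claim is made about small samples.

TABLE 1. Values of $2V/(\kappa\sigma^2)$. The last two columns require the smoother curve.

| Errors (centered) | $1/(\sigma^2J)$ | HHM | $\tilde h_1$ | Hall–Johnstone | $\tilde h_0$ |
|---|---|---|---|---|---|
| Normal | 1 | 1.200 | 1.200 | 0.400 | 0.400 |
| Logistic | $9/\pi^2$ | 1.200 | 1.030 | 0.400 | 0.365 |
| Student $t_5$ | 4/5 | 1.200 | 0.832 | 0.400 | 0.320 |
| Laplace | 1/2 | 1.200 | 0.400 | 0.400 | 0.200 |
| Gamma, shape 3 | 1/3 | 1.200 | 0.222 | 0.400 | 0.133 |
| Uniform, exponential | 0 | 1.200 | 0 | 0.400 | 0 |

## 5. Conclusions

In the model studied here, part of the noise of the classical selectors is avoidable whenever the errors are not normal. The unavoidable part is given by (2.1) with $v=1/J$, and it is attained without knowledge of the error distribution. The block size, the trigonometric functions and the pilot bandwidth $g$ were chosen for ease of proof. Good choices for moderate samples remain to be studied.

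## Appendix

**Proof of Theorems 1 and 2:** In Lemmas 1–5 the curve and the error distribution may depend on $n$. The curves are assumed to converge in $C^2$, and the distributions to converge in the Wasserstein metric of order four. In Lemma 4 with $\lambda=0$, the curves converge in $C^{2+\alpha}$, where without loss of generality $1/4<\alpha\le1/2$. The index $n$ on $m$ and $\sigma$ is suppressed. The quantities $C_0$, $\kappa$, $q$, $J$, $V_\lambda$ and $d^*$ refer to the limit.

Write $h=e^tn^{-1/5}$ and $S=S_h$, and let a dot denote differentiation in $t$. Bandwidths and their values of $t$ carry the same accents. Put $t_0=\log C_0$, $\mathcal T=[t_0-1,t_0+1]$, $P=\Pi-\Pi_0$, and

$$d^*(h)=\frac{\sigma^2}{nh}\int w\int K^2+\frac{\mu^2h^4}4\int(m'')^2w=n^{-4/5}d(t).$$

The function $d$ is strictly convex, is minimized at $t_0$, and has $d''(t_0)=\kappa$. The symbol $\ell_n$ denotes a constant multiple of a power of $\log n$, which may change between occurrences.

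**Lemma 1:** *Both $\hat t_0$ and $\hat t$ tend to $t_0$ in probability. If $t_n\to t_0$ in probability and $\Delta=t_n-\hat t_0$, then*

$$\dot d_A(t_n)=n^{-4/5}[\kappa+o_p(1)]\Delta+O_p(n^{-9/10})|\Delta|^{1/2}. \tag{A.1}$$

*For every $B>0$ and every sequence of selectors $\bar h\in H_n$, the quantities*

$$n[d_A(\bar h)-d_A(\hat h_0)],\qquad \frac\kappa2n^{1/5}(\bar t-\hat t_0)^2,\qquad\frac\kappa{2C_0^2}n^{3/5}(\bar h-\hat h_0)^2 \tag{A.2}$$

*differ by $o_p(1)$ after truncation at $B$.*

Call a sequence of processes $X_n$ on $\mathcal T$ *regular* if $\sup|X_n|=O_p(1)$, and if $X_n(t_n)-X_n(t_0)=o_p(1)$ whenever $t_n\to t_0$ in probability.

**Lemma 2:** *Suppose that $\dot\Gamma=\dot d_A-2n^{-9/10}X_n$ with $X_n$ regular. Let $\bar t$ minimize $\Gamma$ over an interval which, with probability tending to one, lies in $\mathcal T$ and contains $[t_0-\frac12,t_0+\frac12]$. Then*

$$n^{1/10}(\bar t-\hat t_0)=2X_n(t_0)/\kappa+o_p(1).$$

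**Lemma 3:** *There are nonrandom functions $\psi_n$, bounded by $\ell_n$, with the following properties. The variables $\eta_i=\psi_n(\epsilon_i)$ have mean zero, and $v_n=E\eta_1^2$ satisfies $\limsup v_n\le1/J$. With $c_n=E\epsilon_1\eta_1$ and $\xi=(I-P)\epsilon+P\eta$,*

$$\|Z-m-\xi\|=O_p(\ell_nn^{-2/3}),$$

$$|\hat c-c_n|+|\hat v-v_n|+\big|\|e\|^2-\sigma^2\big|=O_p(\ell_nn^{-1/3}).$$

*If $F$ does not depend on $n$, then $\eta_1$ converges in $L^2$ to a variable with variance $1/J$.*

**Lemma 4:** *We have $\dot G_\lambda=\dot d_A-2n^{-9/10}X_n$, where $X_n$ is regular and $X_n(t_0)=X_n^*+o_p(1)$. Here, with $\dot S$ evaluated at $t_0$,*

$$X_n^*=C_0^2\mu\,n^{1/2}\big[\langle q-\bar q,\eta\rangle+\bar q\langle1,\epsilon\rangle\big]+\lambda n^{-1/10}\sum_{i\ne j}w(x_i)\dot S_{ij}\eta_i\eta_j .$$

**Lemma 5:** *We have $E(X_n^*)^2=V_\lambda(v_n)+o(1)$. If $F$ does not depend on $n$, then $X_n^*\to N(0,V_\lambda(1/J))$ in distribution.*

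For the lower bound, let $F_s=F*N(0,s^2)$ with $s>0$. Averaging $\psi$ in (2.3) over either component of the convolution shows that $J(F_s)\le\min\{J(F),s^{-2}\}$. In the next lemma, $C_0$, $t_0$ and $\kappa=\kappa_s$ are computed at $(m,F_s)$. Let $V_s>0$ be the expression (2.1) with this $C_0$, with $v=1/J(F_s)$, and with the variance of $F$ in the term $\sigma^2\bar q^{\,2}$.

**Lemma 6:** *In the setting of Theorem 2, there are numbers $\Theta_1,\Theta_2$, arbitrarily close to $V_s$, with the following property. For every $\tau_0>0$ there are priors on $(m^*,F^*)$, indexed by $n$ and $\tau\in[-\tau_0,\tau_0]$, whose supports converge uniformly to $(m,F_s)$ in the metrics of Theorem 2. Under these priors, uniformly in $\tau$:*

*(a) There is a statistic $t^\#$ with $n^{1/10}(\hat t_0-t^\#)=2\Theta_1\tau/\kappa_s+o_p(1)$.*

*(b) The marginal density of $Y$ is smooth in $\tau$, with Fisher information at most $\Theta_2+o(1)$.*

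To finish the proof of Theorem 1, note that the interval defining $\tilde h_\lambda$ meets the requirement of Lemma 2, because $\hat t\to t_0$. Lemmas 2 and 4 give

$$n^{1/10}(\tilde t_\lambda-\hat t_0)=2X_n^*/\kappa+o_p(1).$$

The right side is $O_p(1)$, so by Lemma 1,

$$n^{3/10}(\tilde h_\lambda-\hat h_0)=\frac{2C_0}\kappa X_n^*+o_p(1),\qquad n[d_A(\tilde h_\lambda)-d_A(\hat h_0)]=\frac2\kappa(X_n^*)^2+o_p(1). \tag{A.3}$$

Theorem 1 now follows from Lemma 5.

For the upper bound in Theorem 2, a diagonal argument shows that $\lim_r\limsup_n\mathcal R_n$ is approached along a sequence of parameters converging to $(m,F)$. Along such a sequence, (A.3) and Lemma 5 bound the truncated risk by $2V_\lambda(v_n)/\kappa+o(1)$. Since $V_\lambda$ is increasing and $\limsup v_n\le1/J$, the upper bound follows.

For the lower bound, fix $r$ and $B$, and take $s$ so small that $F_s$ is within $r/2$ of $F$. Apply Lemma 6 with $\tau_0$ defined by $8\Theta_1^2\tau_0^2=\kappa_sB$. Give $\tau$ the density $\tau_0^{-1}\cos^2(\pi\tau/(2\tau_0))$, whose Fisher information is $\pi^2/\tau_0^2$. For large $n$ the resulting prior is supported in $\mathcal N_r$.

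Given any sequence of selectors, put $\bar\tau=\kappa_sn^{1/10}(\bar t-t^\#)/(2\Theta_1)$, and let $\bar\tau'$ be the nearest point of $[-\tau_0,\tau_0]$. The estimates in the proof of Lemma 1 are uniform over the support of the prior. Hence

$$\mathcal R_n(\bar h;r,B)\ge E\min\Big\{B,\frac{2\Theta_1^2}{\kappa_s}(\bar\tau-\tau)^2\Big\}-o(1)\ge\frac{2\Theta_1^2}{\kappa_s}E(\bar\tau'-\tau)^2-o(1).$$

The van Trees inequality (Gill and Levit 1995) applies to a smooth model and an absolutely continuous prior density vanishing at its endpoints. It bounds the Bayes quadratic risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior. Therefore

$$\liminf_n\inf_{\bar h}\mathcal R_n(\bar h;r,B)\ge\Big[\frac{\kappa_s\Theta_2}{2\Theta_1^2}+\frac{4\pi^2}B\Big]^{-1}.$$

Let $\Theta_1,\Theta_2\to V_s$, then $s\to0$, and finally $B\to\infty$. Since $J(F_s)\le J(F)$, we have $\liminf_{s\to0}V_s/\kappa_s\ge V_\lambda(1/J)/\kappa$. This proves the lower bound. By (A.2), both arguments also apply to the second loss in Theorem 2. ∎

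**Preliminary estimates:** In the noncircular case, the weighted forms involve $m$ only within $o(1)$ of the support of $w$. In those forms $m$ may therefore be multiplied by a smooth cutoff and regarded as periodic. Lemma 3 does not use periodicity.

The matrix $\dot S$ is obtained from $S$ by replacing $K$ with $M$. For almost every $t$, $\ddot S$ is obtained by replacing $K$ with $-(uM)'$. Both kernels are symmetric, have bounded variation and integrate to zero, and $M$ is Lipschitz. Thus $S-I$, $\dot S$ and $\ddot S$ have row sums $O((nh)^{-1})$.

If $D$ is one of these three matrices, Taylor's theorem and symmetry give, uniformly over the coordinates and over $H_n$,

$$Dm=c_Dh^2m''+o(h^2)+O((nh)^{-1}). \tag{A.4}$$

The scalar $c_D$ tends to $\mu/2$, $\mu$ and $2\mu$ respectively. Under the Hölder condition, $o(h^2)$ may be replaced by $O(h^{2+\alpha})$.

The entries of $S$, $\dot S$ and $\ddot S$ are $O((nh)^{-1})$ and vanish unless $|x_i-x_j|\le Ch$. Their squared Frobenius norms, written $|\cdot|_F^2$, are thus $O(h^{-1})$. These matrices, as well as $T$, $U$, $W$, $\Pi$ and $P$, have bounded absolute row and column sums. Multiplying by any of them increases a Euclidean norm, a Frobenius norm, or a largest entry by at most a constant factor.

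For independent, identically distributed, centered pairs $(a_i,b_i)$ and a nonrandom matrix $A$, direct expansion gives

$$\operatorname{var}(a^\top Ab)\le2|A|_F^2\,Ea_1^2\,Eb_1^2+\sum_iA_{ii}^2\,E(a_1^2b_1^2). \tag{A.5}$$

For an absolutely continuous scalar or vector function $X$ on an interval of length between 1 and 2,

$$\sup|X|^2\le C\int(|X|^2+|\dot X|^2),\qquad|X(t)-X(t')|^2\le|t-t'|\int|\dot X|^2. \tag{A.6}$$

**Proof of Lemma 1:** Let $d_M=Ed_A$, so that

$$d_M=\|(S-I)m\|_w^2+\sigma^2\langle w,1\rangle\sum_jS_{1j}^2 .$$

By (A.4) and Riemann approximation, $d_M/d^*\to1$ uniformly on $H_n$. Differentiating twice and arguing in the same way, $n^{4/5}\ddot d_M\to d''$ uniformly almost everywhere on $\mathcal T$.

Let a superscript $\circ$ denote centering at the mean. Then

$$d_A-d_M=2\langle\epsilon,SW(S-I)m\rangle+\langle\epsilon,SWS\epsilon\rangle^\circ,$$

$$R-\|\epsilon\|_w^2-d_A=-2\langle\epsilon,W(S-I)m\rangle-2\langle\epsilon,WS\epsilon\rangle^\circ+2(\|e\|^2-\sigma^2)n^{-1}\operatorname{tr}(SW).$$

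The last term is $o_p(d^*)$ uniformly, by Lemma 3. By (A.4) and (A.5), each of the other four terms has second moment $O(d^*/n)$, and so do its first two derivatives.

Cover the range of $t$ by $O(\log n)$ intervals and apply (A.6) on each. The supremum over $H_n$ of each of the four terms, in absolute value and divided by $d^*$, then has second moment $O(n^{-1/5}\log n)$. Hence

$$\sup_{H_n}\Big|\frac{d_A}{d^*}-1\Big|+\sup_{H_n}\Big|\frac{R-\|\epsilon\|_w^2}{d^*}-1\Big|=o_p(1). \tag{A.7}$$

It follows that $\hat t_0,\hat t\to t_0$, and that $\dot d_A(\hat t_0)=0$ with probability tending to one.

By the second part of (A.6), the increments of $\dot d_A-\dot d_M$ are $O_p(n^{-9/10})|t-t'|^{1/2}$, uniformly on $\mathcal T$. Together with the convergence of $\ddot d_M$, this proves (A.1). Integrating the same bounds gives

$$d_A(t_n)-d_A(\hat t_0)=\tfrac12n^{-4/5}[\kappa+o_p(1)]\Delta^2+O_p(n^{-9/10})|\Delta|^{3/2}. \tag{A.8}$$

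Consider the event that some quantity in (A.2) is at most $B$. On this event $\bar t-t_0=o_p(1)$, by (A.7) and the consistency of $\hat t_0$. Then $\bar t-\hat t_0=O_p(n^{-1/10})$, either directly or by (A.8). So (A.8) shows that the three quantities differ by $o_p(1)$ there. Off this event, all three truncations equal $B$. ∎

**Proof of Lemma 2:** By (A.7) and regularity, $n^{4/5}[\Gamma(t)-\Gamma(t_0)]\to d(t)-d(t_0)$ in probability, uniformly on $\mathcal T$. Hence $\bar t\to t_0$, and $\dot\Gamma(\bar t)=0$ with probability tending to one. By (A.1), this equation reads

$$[\kappa+o_p(1)]\,n^{1/10}(\bar t-\hat t_0)=2X_n(t_0)+o_p(1).\qquad∎$$

**Proof of Lemma 3:** Let $p=E\phi'(\epsilon_1)$, $\Sigma=\operatorname{cov}\phi(\epsilon_1)+k^{-1}I$, and

$$J_n=p^\top\Sigma^{-1}p=\max_z\,(2z^\top p-z^\top\Sigma z).$$

If $\psi$ is a constant plus a fixed finite combination of the $\phi_j$, weak convergence gives $\liminf J_n\ge2E_F\psi'-\operatorname{var}_F\psi$. Every compactly supported $C^1$ function is, together with its derivative, a bounded pointwise limit of such functions. To see this, extend it with a large period which is an integer multiple of $2\pi$, and take Fejér means. Hence $\liminf J_n\ge J>0$.

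Put $\gamma=\Sigma^{-1}p/J_n$ and $\psi_n=\gamma^\top[\phi-E\phi(\epsilon_1)]$. Since $\phi_j$, $\phi_j'$ and $\phi_j''$ are bounded by one, $|\gamma|$ and $\sup|\psi_n|$ are at most $\ell_n$. Also

$$E\psi_n'(\epsilon_1)=\gamma^\top p=1,\qquad v_n\le\gamma^\top\Sigma\gamma=1/J_n .$$

Suppose that $F$ is fixed. If $J=\infty$, this shows that $\eta_1\to0$ in $L^2$. If $J<\infty$, integration by parts gives

$$E\big[\eta_1+J^{-1}(f'/f)(\epsilon_1)\big]^2=v_n-1/J\to0.$$

Returning to the general case, write $e=\epsilon-u$ with $u=\Pi\epsilon-(I-\Pi)m$. Each block has order $n^{2/3}$ points and $m$ is Lipschitz, so $\max_iEu_i^4=O(n^{-4/3})$. The entries of $\hat p-p$ and $\hat\Sigma-\Sigma$ therefore have mean absolute value $O(n^{-1/3})$, uniformly. Both inverse matrices have operator norm at most $k$, and $J_n$ is bounded away from zero. Consequently

$$|\hat\gamma-\gamma|+\|\hat\eta-\eta\|=O_p(\ell_nn^{-1/3}).$$

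The assertions about $\hat c$, $\hat v$ and $\|e\|^2$ follow from the Cauchy–Schwarz and Chebyshev inequalities.

Fix $j$, put $a=\phi_j'(\epsilon)-p_j$, and take functions and products of vectors coordinatewise. Since $\Pi u=\Pi\epsilon$, Taylor's theorem gives

$$\Pi\phi_j(e)=\Pi[\phi_j(\epsilon)-p_j\epsilon]+r_j,\qquad r_j=-(\Pi a)(\Pi\epsilon)+\Pi[a\,(I-\Pi)m]+O(\Pi u^2).$$

Each coordinate of each term of $r_j$ has second moment $O(n^{-4/3})$, uniformly in $j$.

Now $P$ is an orthogonal projection of rank $O(n^{1/3})$ which annihilates constants, and $P\Pi=P$. Using $\gamma^\top p=1$, we obtain

$$\Pi\hat\eta=P(\eta-\epsilon)+\sum_j(\hat\gamma_j-\gamma_j)P[\phi_j(\epsilon)-p_j\epsilon]+\sum_j\hat\gamma_jPr_j .$$

Since $E\|P[\phi_j(\epsilon)-p_j\epsilon]\|^2=O(n^{-2/3})$, both sums have norm $O_p(\ell_nn^{-2/3})$. Adding $Y=m+\epsilon$ completes the proof. ∎

**Proof of Lemma 4:** Throughout, $D$ is $\dot S$ or $\ddot S$, and all estimates are uniform over $t\in\mathcal T$. Four deterministic estimates are needed:

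$$\|DWUm\|+\|UWDm\|=o(h^2), \tag{A.9}$$

$$|DWT|_F^2+|(I-P)\dot SW|_F^2+|\dot SW(I-P)|_F^2=o(h^{-1}), \tag{A.10}$$

$$|\operatorname{tr}[(I-P)\dot SWT]|+|\operatorname{tr}[(I-P)\dot SWU]|=O(n^{1/15}), \tag{A.11}$$

$$(1-\lambda)\langle\dot Sm,Um\rangle_w=o(n^{-9/10}). \tag{A.12}$$

The commutator $[D,W]=DW-WD$ has entries $D_{ij}[w(x_j)-w(x_i)]$. Since $w$ has bounded variation, the average over $i$ of its squared oscillation within $Ch$ of $x_i$ is $O(h)$. Hence, for any vector $a$,

$$|[D,W]|_F=O(1),\qquad\|[D,W]a\|\le Ch^{1/2}\max_i|a_i|.$$

The same bounds hold for $S_g$, with $g$ in place of $h$.

For (A.9), circulant matrices commute, so $DWUm=WUDm+[D,W]Um$. The first term is $o(h^2)$ by (A.4), because $(I-S_g)m''\to0$ uniformly. The second has norm $O(h^{1/2}g^2)=o(h^2)$. Also $WDm=c_Dh^2q+o(h^2)$, and $\|(I-S_g)q\|\to0$ by the commutator bound. This proves (A.9).

For (A.10) and (A.11), note first that $T=S_g(3I-3S_g+S_g^2)$. So $|T|_F^2=O(g^{-1})=o(h^{-1})$. Since $M$ is Lipschitz, $(I-\Pi)\dot S$ has entries $O(n^{-2/15}(nh)^{-1})$, supported where $|x_i-x_j|\le Ch$. Its squared Frobenius norm is therefore $o(h^{-1})$, and its products with $WT$ and $WU$ have traces $O(n^{-2/15}h^{-1})=O(n^{1/15})$.

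Now $I-P=(I-\Pi)+\Pi_0$, and the rank one term $\Pi_0$ contributes $O(1)$ to these norms and traces. This gives (A.11) and the first two parts of (A.10). The third part follows from the second by transposition and the commutator bound.

For (A.12), let $\lambda=0$ and write

$$\langle\dot Sm,Um\rangle_w=\langle(I-S_g)W\dot Sm,\ (I-S_g)^2m\rangle.$$

By the Hölder form of (A.4) and the commutator bound, the two factors have norms $O(h^2g^\alpha)$ and $O(g^{2+\alpha})$. Their product is $O(\ell_nn^{-(4+2\alpha)/5})$, which is $o(n^{-9/10})$ because $\alpha>1/4$.

Turning to the criterion, its definition gives

$$n^{-9/10}X_n(t)=\Phi_\lambda(\dot S)-\langle\dot SY,m\rangle_w .$$

Put $Z_0=m+\xi$. By (A.4), (A.9) and the Frobenius bounds, the vectors $DY$, $DZ_0$ and $DWUZ_0$ have mean squared norm $O(n^{-4/5})$. By (A.6), their norms for $D=\dot S$ are uniformly $O_p(n^{-2/5})$. So by Lemma 3, replacing $Z$ with $Z_0$ changes $\Phi_\lambda(\dot S)$ by $O_p(\ell_nn^{-16/15})$. The traces in $\Phi_\lambda(\dot S)$ are $O(h^{-1})$, so replacing $\hat c,\hat v$ with $c_n,v_n$ changes it by $O_p(\ell_nn^{-17/15})$.

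Since $P$ is an orthogonal projection, every matrix $A$ satisfies

$$E\epsilon^\top A\xi=c_n\operatorname{tr}A+(\sigma^2-c_n)\operatorname{tr}[(I-P)A],$$

$$E\xi^\top A\xi=v_n\operatorname{tr}A+(\sigma^2-v_n)\operatorname{tr}[(I-P)A].$$

By (A.11), the trace corrections in $\Phi_\lambda(\dot S)$ therefore center the quadratic forms in the noise, up to $O(n^{-14/15})$.

Expand the remaining terms using $TZ_0-m=T\xi-Um$. The nonrandom term is $(\lambda-1)\langle\dot Sm,Um\rangle_w$, which is negligible by (A.12). Thus, uniformly on $\mathcal T$,

$$X_n(t)=n^{9/10}[\Psi(\dot S)+\Omega(\dot S)]+o_p(1),$$

where

$$\Psi(D)=\langle WDm,\xi\rangle+\lambda\langle\xi,DW\xi\rangle^\circ,$$

$$\Omega(D)=(\lambda-1)\langle UWDm,\xi\rangle+\langle\lambda\xi-\epsilon,DWUm\rangle+\langle\epsilon-\lambda\xi,DWT\xi\rangle^\circ .$$

Substitute $\xi=(I-P)\epsilon+P\eta$ and apply (A.5) to each resulting quadratic form. All of the matrices have entries $O((nh)^{-1})$, so the diagonal term of (A.5) is $O(\ell_nn^{-3/5})$ and is negligible. By (A.4), (A.9) and (A.10),

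$$E\Psi(D)^2=O(n^{-9/5}),\qquad E\Omega(D)^2=o(n^{-9/5}).$$

Both functionals are linear in $D$, so the derivatives of $\Psi(\dot S)$ and $\Omega(\dot S)$ are $\Psi(\ddot S)$ and $\Omega(\ddot S)$. By (A.6), $n^{9/10}\Omega(\dot S)$ is uniformly $o_p(1)$, and $X_n$ is regular.

It remains to simplify $\Psi(\dot S)$ at $t_0$. Since $\xi-\eta=(I-P)(\epsilon-\eta)$, (A.5) and (A.10) allow $\xi$ to be replaced with $\eta$ in the quadratic part, and its diagonal to be dropped. For the linear part, use $W\dot Sm=\mu h^2q+o(h^2)$ and

$$\langle q,\xi\rangle=\langle Pq,\eta\rangle+\langle(I-P)q,\epsilon\rangle.$$

As $q$ is Riemann integrable, $\|Pq-(q-\bar q)\|\to0$. This gives $X_n^*$. ∎

**Proof of Lemma 5:** The linear and quadratic parts of $X_n^*$ are uncorrelated. The covariance of its two linear terms tends to zero, because $\langle q-\bar q,1\rangle\to0$. When $\lambda=1$, the quadratic part has variance

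$$n^{-1/5}v_n^2\sum_{i<j}[w(x_i)+w(x_j)]^2\dot S_{ij}^2=\frac{2v_n^2}{C_0}\int w^2\int M^2+o(1).$$

These facts give the first assertion.

Let $F$ be fixed. By Lemma 3, for large $n$ the pair $(\epsilon_i,\eta_i)$ is approximated arbitrarily well in $L^2$ by a fixed pair of bounded, centered functions of $\epsilon_i$. By (A.5) with zero diagonal, the corresponding change in $X_n^*$ is arbitrarily small in $L^2$. It therefore suffices to prove asymptotic normality for such a bounded pair. Its variance converges by the calculation just made.

Split the indices into $N=\lfloor n^{1/10}\rfloor$ consecutive groups of nearly equal size. The quadratic terms joining different groups have total variance $O(Nh)\to0$. What remains is a sum of $N$ independent centered variables. Each is a linear plus a quadratic form whose squared coefficients sum to $O(N^{-1})$.

By Theorem 2 of Whittle (1960), the fourth moment of a centered linear or quadratic form in bounded independent centered variables is at most a constant times the square of that sum. The fourth moments therefore add to $O(N^{-1})$, and Lyapunov's theorem applies. If the limiting variance is zero, the conclusion is immediate. ∎

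**Proof of Lemma 6:** Put $v=1/J(F_s)$, $\rho=2v^2/C_0$, $q_0=C_0^2\mu q$, $\bar q_0=\int q_0$ and $h_*=C_0n^{-1/5}$. Let $\zeta$ have distribution $F$. Given a small $\nu>0$, choose:

1. A smooth periodic function $a$ with $\int a=0$, within $\nu$ of $v(q_0-\bar q_0)$ in $L^2[0,1]$.
2. A bounded function $b$ with $Eb(\zeta)=0$, such that $b(\zeta)$ is within $\nu$ of $\bar q_0\zeta$ in $L^2$. Put $b_0=E\zeta b(\zeta)$.
3. A number $L$ and a finite sum $\Lambda(u,u')=\sum_l\varsigma_l\beta_l(u)\beta_l(u')$, with $\varsigma_l=\pm1$ and $\beta_l\in C_c^\infty(0,L)$, such that
$$A_1=L^{-1}\iint\Lambda(u,u')M(u-u')\,du\,du'\qquad\text{and}\qquad A_2=L^{-1}\iint\Lambda^2$$
are both within $\nu$ of $\int M^2$.

The third choice is possible because $L^{-1}\iint_{[0,L]^2}M(u-u')^2\to\int M^2$ as $L\to\infty$. For large $L$, truncate the spectral expansion of this symmetric kernel and approximate its eigenfunctions in $L^2$.

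Set

$$\Theta_1=\int q_0a+\bar q_0b_0+\lambda\rho A_1\int w^2,$$

$$\Theta_2=\frac1{1-\nu}\Big[\frac1v\int a^2+Eb(\zeta)^2+\frac{\lambda\rho^2C_0A_2}{2v^2}\int w^2\Big].$$

Both tend to $V_s$ as $\nu\to0$.

*The priors.* Divide $[0,1]$ into cells of length $Lh_*$, with left endpoints $z_j$, and possibly one incomplete cell. Define a random function $\theta$ as follows. If $\lambda=0$, let $\theta=0$. If $\lambda=1$, then independently over complete cells, let $\theta$ equal each of the two functions

$$\pm Qn^{-9/20}\beta_l\big((x-z_j)/h_*\big)\quad\text{with probability}\quad\frac{Q+\tau\rho\,\varsigma_lw(z_j)}{2Q^2},$$

for each $l$. Otherwise, and on the incomplete cell, let $\theta$ vanish. The constant $Q$ is so large that, for $|\tau|\le\tau_0$, these probabilities are positive and their total on each cell is at most $\nu$.

Let the $\zeta_i$ have density $1+\tau n^{-1/2}b$ with respect to $F$, and let the $\omega_i$ be standard normal, all independent of each other and of $\theta$. Put

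$$Y_i=m(x_i)+\tau n^{-1/2}a(x_i)+\theta(x_i)+\zeta_i+s\omega_i .$$

Given $\theta$, this is a regression model with curve $m+\vartheta$, where $\vartheta=\tau n^{-1/2}(a+b_0)+\theta$. Its error distribution converges to $F_s$ weakly and in fourth moment, hence in the Wasserstein metric of order four. When $\lambda=1$, we have $\|\theta\|_{2+\alpha}=O(n^{(\alpha-1/4)/5})\to0$. So the supports converge as required.

*Part (a).* Let $t_1$ minimize $\|SY-m\|_w^2$ over $\mathcal T$. This is a statistic, since $m$ is the fixed center of the neighborhood. The criterion has the form in Lemma 2, with

$$X_n(t)=-n^{9/10}\langle\dot SY,\vartheta\rangle_w .$$

Let $D$ be $\dot S$ or $\ddot S$. The term $\langle Dm,\theta\rangle_w$ is a sum of $O(n^{1/5})$ independent centered variables, each of size $O(h^3n^{-9/20})$. So its $L^2$ norm is $O(n^{-19/20})$. Conditioning on $\theta$ gives the same bound for $\langle D\epsilon,\vartheta\rangle_w$. Also $\langle D\vartheta,\vartheta\rangle_w-\langle D\theta,\theta\rangle_w=O(n^{-19/20})$. Hence

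$$\langle DY,\vartheta\rangle_w=\tau n^{-1/2}\langle Dm,a+b_0\rangle_w+\langle D\theta,\theta\rangle_w+O_{L^2}(n^{-19/20}).$$

The two leading terms are always $O(n^{-9/10})$, so $X_n$ is regular by (A.6).

Now take $D=\dot S$ at $t_0$. By (A.4), the first term is $n^{-9/10}\tau[\int q_0a+\bar q_0b_0+o(1)]$. The second is a sum over cells of variables of size $O(hn^{-9/10})$ with a bounded range of dependence. Its standard deviation is therefore $O(n^{-1})$.

To find its mean, note that $E\theta(x)\theta(x')$ vanishes when $x$ and $x'$ lie in different cells. Within a complete cell $j$ it is affine in $\tau$, with slope $\lambda\rho n^{-9/10}w(z_j)\Lambda(u,u')$, where $u=(x-z_j)/h_*$ and $u'=(x'-z_j)/h_*$. Riemann approximation gives

$$n^{9/10}E\langle\dot S\theta,\theta\rangle_w=\Theta_{0n}+\lambda\tau\rho A_1\int w^2+o(1),$$

where the constant $\Theta_{0n}$ does not depend on $\tau$.

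Thus $X_n(t_0)=-\Theta_{0n}-\Theta_1\tau+o_p(1)$. Lemma 2 applies under the prior, because the estimates for $d_A$ are uniform over its support. This proves (a), with $t^\#=t_1+2n^{-1/10}\Theta_{0n}/\kappa_s$.

*Part (b).* Given $\tau$, the cells are independent, so their informations add. Fix $\tau$ and a cell; sums below are over that cell. Let $f$ be the marginal density of its observations. Let $f_\theta$ be their density given $\theta$, and let $E_0$ denote expectation when $\theta=0$. These Gaussian mixture densities are positive and smooth in $\tau$. Since $f\ge(1-\nu)f_0$, the information in the cell is at most

$$(1-\nu)^{-1}E_0(\partial_\tau f/f_0)^2 .$$

Put $b_\tau=b/(1+\tau n^{-1/2}b)$ and $\mathcal E_\theta=\exp\sum_i[\theta_i\omega_i/s-\theta_i^2/(2s^2)]$. Writing $f_\theta$ as an integral over the $\zeta_i$ gives

$$\frac{f_\theta}{f_0}=E_0(\mathcal E_\theta\mid Y),\qquad\frac{\partial_\tau f_\theta}{f_0}=E_0\Big(\mathcal E_\theta\,n^{-1/2}\sum_i\Big[a_i\Big(\frac{\omega_i}s-\frac{\theta_i}{s^2}\Big)+b_\tau(\zeta_i)\Big]\,\Big|\,Y\Big). \tag{A.13}$$

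On a cell, $\sum\theta_i^2=O(n^{-1/10})$ and $\sum\theta_i^4=O(n^{-1})$. Hence $\mathcal E_\theta-1$ has $L^4$ norm $O(n^{-1/20})$. The centered sum $n^{-1/2}\sum[a_i\omega_i/s+b_\tau(\zeta_i)]$ has $L^4$ norm $O(n^{-1/10})$, and $n^{-1/2}\sum a_i\theta_i=O(n^{-3/20})$. The Hermite expansion of the exponential also gives

$$\tfrac12(\mathcal E_\theta+\mathcal E_{-\theta})=1+s^{-2}\sum_{i<i'}\theta_i\theta_{i'}\omega_i\omega_{i'}+O_{L^2}(n^{-1/5}).$$

Let $\omega_i^*=E_0(\omega_i/s\mid Y_i)$ and $b_i^*=E_0(b_\tau(\zeta_i)\mid Y_i)$. Differentiate the mixture $f$, using (A.13), the estimates above, and the fact that the derivatives of the mixing probabilities sum to zero. On cell $j$, with $u_i=(x_i-z_j)/h_*$, the result is

$$\frac{\partial_\tau f}{f_0}=n^{-1/2}\sum_i(a_i\omega_i^*+b_i^*)+\lambda\rho n^{-9/10}w(z_j)\sum_{i<i'}\Lambda(u_i,u_{i'})\omega_i^*\omega_{i'}^*+O_{L^2}(n^{-3/20}).$$

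The second sum is absent on the incomplete cell.

Under $E_0$ the pairs $(\omega_i^*,b_i^*)$ are independent, identically distributed and centered. So the two leading terms are orthogonal, and each has $L^2$ norm $O(n^{-1/10})$. After squaring and summing over the $O(n^{1/5})$ cells, the remainders contribute $O(n^{-1/20})$.

At $\tau=0$, $\omega_i^*$ is the location score of $F_s$. The tilt is $1+O(n^{-1/2})$ uniformly, so $E_0(\omega_i^*)^2\to1/v$ uniformly in $\tau$. Jensen's inequality gives $E_0(b_i^*)^2\le Eb(\zeta)^2+o(1)$. Summed over all cells, the cross term is $2E_0(\omega_1^*b_1^*)\langle a,1\rangle$, which tends to zero. Finally, the quadratic terms contribute

$$\lambda\rho^2v^{-2}n^{-9/5}\,\tfrac12(nh_*)^2LA_2\sum_jw(z_j)^2+o(1)\ \to\ \frac{\lambda\rho^2C_0A_2}{2v^2}\int w^2 .$$

The total information is therefore at most $\Theta_2+o(1)$. ∎
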